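# How Much Must Be Remembered for Backward Transfer?

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward transfer uses a new task to update what is known about an earlier one. Existing guarantees for tasks related by a group $\mathcal F$ of transformations assume that the earlier sample is still available. We ask how many bits must be kept instead. When the related task arrives first, $\lceil\log_2|\mathcal F|\rceil$ bits suffice for every class of finite VC dimension. We show that when it arrives second, $\lceil\log_2(3|\mathcal F|/\delta)\rceil$ bits suffice, with confidence $1-\delta$, for every o-minimal class, including standard neural networks. This is nearly optimal, and does not depend on the size of the network or on the accuracy. However, there is a class of VC dimension at most two, with $|\mathcal F|=2$, for which no finite memory and no finite sample size suffice. Finally, if the group is revealed only with the second task, finite memory suffices for realisable tasks on a countable domain exactly when the Littlestone dimension is finite.

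## 1 Introduction

A continual learner cannot keep everything it has seen. Knowledge transfer offers a remedy, since a forgotten task might be recovered from a related task that arrives later. Benavides-Prado and Riddle (2022) gave a theory of forward and backward transfer for tasks that differ by a transformation from a group $\mathcal F$. Their bounds for the two directions have the same form. However, their backward learner reuses the entire sample of the earlier task, and they remark that some data from earlier tasks may have to be kept.

We ask how much has to be kept. Two related tasks differ by one element of $\mathcal F$, which suggests that about $\log_2|\mathcal F|$ bits should be enough. The difficulty is that these bits must be written before the second task is known. In source coding, the theorem of Slepian and Wolf (1973) says that such ignorance costs nothing asymptotically. We examine whether the same holds for learning, and obtain three answers.

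1. It holds for neural networks, and for all o-minimal classes, under any finite group and any label noise (Theorem 2).
2. It fails for VC classes in general. There is a class for which forward transfer needs one bit, while backward transfer is impossible with any finite number of bits (Theorem 3).
3. If the group is not known when the bits are written, it holds exactly for Littlestone classes (Theorem 4). It then fails even for a single neuron.

There is no intermediate regime: any finite memory can be reduced to $\log_2|\mathcal F|+O(\log(1/\delta))$ bits by using more examples (Theorem 1).

We make three assumptions. The group is finite. We count only the data-dependent memory carried from one task to the next, so computation and a random seed fixed in advance are free. Samples may be large, but their size must not depend on the distribution.

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 give memory bounds for forward and backward transfer, and Section 6 gives the impossibility results. Section 7 treats a stream of tasks, Section 8 presents two examples, and Section 9 concludes.

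## 2 Previous Research

Baxter (2000) studied learning a bias from an environment of tasks. Ben-David and Borbely (2008) defined relatedness through a group of transformations, and Benavides-Prado and Riddle (2022) carried this notion to continual learning. These works bound sample sizes and do not restrict memory.

Knoblauch et al. (2020) and Chen et al. (2022) proved memory lower bounds for continual learners that must fit all tasks with one model. Xu (2026) showed that, for low-rank updates of a regression model, compressing the past before the next query is known costs polynomially more than compressing it afterwards. In these settings the later task is not a transformed copy of the earlier one. Raginsky (2009) studied learning from a sample compressed at a fixed rate per example, whereas we bound the total number of bits.

The closest techniques come from algorithmic stability. Finite Littlestone dimension characterises private learning (Alon et al., 2019; Bun et al., 2020) and replicable learning (Impagliazzo et al., 2022; Kalavasis et al., 2023). Theorem 4 builds directly on this work, and our use of Ramsey's theorem follows Alon et al. (2019). These results do not decide the case of a known group. Thresholds cannot be learned replicably, yet they fall on the positive side of Theorem 2. That theorem therefore needs a different method, and Theorem 3 needs a different obstruction.

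## 3 Preliminaries and Definitions

A task is a distribution $P$ on $\mathcal X\times\{0,1\}$, and $Er^P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$. Given a class $\mathbb H$, a function $h$ is *$\epsilon$-good* for $P$ if $Er^P(h)\le\inf_{h'\in\mathbb H}Er^P(h')+\epsilon$. The task is *realisable* if some $h\in\mathbb H$ has error zero.

**Definition 1.** Let $\mathcal F$ be a group of measurable bijections of $\mathcal X$, of finite order $N$. For $f\in\mathcal F$, let $f[P]$ be the law of $(f(x),y)$ when $(x,y)\sim P$. The tasks $P$ and $f[P]$ are *$\mathcal F$-related*. The class $\mathbb H$ is *closed* under $\mathcal F$ if $h\circ f\in\mathbb H$ for all $h\in\mathbb H$ and $f\in\mathcal F$.

**Definition 2.** A *backward scheme* with parameters $(m,b,\epsilon,\delta)$ consists of a seed $R$, independent of the data, and two maps.

1. The *encoder* receives $R$ and a source sample $S^{(s)}\sim P^m$, and stores a *tag* in $\{0,1\}^b$.
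2. The *decoder* receives $R$, the tag and an independent target sample $S^{(t)}\sim f[P]^m$, and outputs a hypothesis.

Neither map is told $P$ or $f$. For every $P$ and every $f\in\mathcal F$, the output must be $\epsilon$-good for the source task $P$ with probability at least $1-\delta$. A scheme *for realisable tasks* has to satisfy this only for realisable $P$.

Write $\mu_P^R$ for the law of the tag given the seed. Suppose that $P$ and $P'$ are related to the same target task, and that no function is $\epsilon$-good for both. The event that the output is $\epsilon$-good for $P$ has probability at least $1-\delta$ under one source and at most $\delta$ under the other. Only the tag distinguishes the two cases, so

$$\mathbb E_R\,\mathrm{TV}(\mu_P^R,\mu_{P'}^R)\ge 1-2\delta. \tag{1}$$

This holds even if the decoder knows the target distribution exactly and may output any function. The same is therefore true of the impossibility results below.

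## 4 Forward Knowledge Transfer with Bounded Memory

If the related task arrives first, its sample is available to the encoder as well as to the decoder. This is the only change to Definition 2. The two-step learner of Ben-David and Borbely (2008) then gives the following baseline.

**Proposition 1.** *Let $\mathbb H$ have finite VC dimension and be closed under $\mathcal F$. If the encoder also sees the sample from $f[P]$, then $\lceil\log_2N\rceil$ bits suffice for all $\epsilon,\delta>0$.*

*Proof.* Encoder and decoder compute the same empirical risk minimiser $h$ on the sample from $f[P]$. For large $m$, with probability at least $1-\delta/2$ it is $\epsilon/2$-good for $f[P]$, and then $h\circ f$ is $\epsilon/2$-good for $P$. The encoder stores the $g\in\mathcal F$ for which $h\circ g$ has the least error on the sample from $P$. By Hoeffding's inequality, this choice loses at most $\epsilon/2$ with probability at least $1-\delta/2$. ∎

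The stored element has a meaning only relative to $h$. In backward transfer no such reference exists when the tag is written.

## 5 Backward Knowledge Transfer with Bounded Memory

We first show that it is enough to find a scheme with some finite memory. The tools are correlated sampling (Kleinberg and Tardos, 2002) and random binning.

**Theorem 1.** *Suppose there is a backward scheme with parameters $(m,b,\epsilon,\delta)$. For every $\eta\in(0,1)$ there is one with $O(m2^b/\eta^2)$ examples, $\lceil\log_2(N/\eta)\rceil$ bits, accuracy $\epsilon$ and failure probability $\delta+2\eta$.*

*Proof.* Add to the seed a sequence of independent uniform pairs $(t_i,w_i)\in\{0,1\}^b\times[0,1]$. For a distribution $\nu$ on tags, let $c(\nu)=t_i$ for the first $i$ with $w_i<\nu(t_i)$. Then $c(\nu)$ has law $\nu$, and $\Pr[c(\nu)\ne c(\nu')]\le2\,\mathrm{TV}(\nu,\nu')$. Add also a uniformly random function $\chi$ from tags to strings of $\lceil\log_2(N/\eta)\rceil$ bits.

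Let $n=\lceil 2^{b+2}/\eta^2\rceil$. The new encoder runs the old one on $n$ batches, forms the empirical distribution $\hat\mu$ of the tags, and stores $\chi(c(\hat\mu))$. For each $g\in\mathcal F$, the new decoder applies $g$ to $n$ target batches and forms $\hat\mu_g$ in the same way. It selects any $c(\hat\mu_g)$ whose image under $\chi$ is the stored string. It passes this tag and a fresh batch to the old decoder.

Both $\hat\mu$ and $\hat\mu_{f^{-1}}$ have expected total variation distance at most $\frac12\sqrt{2^b/n}\le\eta/4$ from $\mu_P^R$. Hence, except with probability $\eta$, both produce the tag $t=c(\mu_P^R)$. A different candidate collides with $t$ under $\chi$ with probability at most $\eta$. Given $R$, the tag $t$ has law $\mu_P^R$ and is independent of the fresh batch. The old decoder therefore fails on it with probability at most $\delta$. ∎

**Definition 3.** A structure on an ordered set is *o-minimal* if every subset of the line definable in it is a finite union of points and intervals. A class $\mathbb H=\{h_\theta:\theta\in\mathbb R^k\}$ on a Borel set $\mathcal X\subseteq\mathbb R^d$ is *o-minimal* if $h_\theta(x)=\mathbf 1[(x,\theta)\in Z]$ for a set $Z$ definable in an o-minimal expansion of the real field.

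The real field with exponentiation is o-minimal (Wilkie, 1996). Definition 3 therefore covers every fixed architecture built from affine maps, products, ReLU, sigmoid, tanh and softmax. O-minimal classes have finite VC dimension (Laskowski, 1992).

**Theorem 2.** *Let $\mathbb H$ be o-minimal and let $\mathcal F$ be any group of $N$ Borel bijections of $\mathcal X$. For all $\epsilon,\delta\in(0,1)$ there is a backward scheme with*

$$b=\lceil\log_2(3N/\delta)\rceil$$

*whose output lies in $\mathbb H$. There is also a scheme with finite $b$ that uses no seed. All parameters depend only on $Z,N,\epsilon$ and $\delta$.*

The group need not be definable, and $\mathbb H$ need not be closed under it. The tag records yes-or-no facts about the relative position of the sample and its transformed copies. We show that translates of a task which can produce the same tag have a good hypothesis in common.

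By uniform convergence, choose $\ell_1<\ell_2<\cdots$ with the following property. For every task, $\ell_j$ examples estimate all errors in $\mathbb H$ to within $1/(2j)$, except with probability $\delta2^{-j-1}/N$. For a sample $S=((x_i,y_i))_i$ and $u\in\mathcal F$, put

$$e_j(S,u,\theta)=\frac1{\ell_j}\,\bigl|\{i\le\ell_j:\ h_\theta(u(x_i))\ne y_i\}\bigr|.$$

Call a sample of size $\ell_b$ *typical* for $P$ if $|e_j(S,u,\theta)-Er^{u[P]}(h_\theta)|\le1/j$ for all $j\le b$, all $u$ and all $\theta$.

The structure $\mathcal R=(\mathbb R,<,0,Z)$ is o-minimal and has countably many formulas. Identify a sample with the array of points $z_{i,u}=u(x_i)$ and labels $y_i$. Enumerate the parameter-free formulas in these variables as $\psi_1,\psi_2,\ldots$. The tag $\tau_b(S)$ of a sample of size $\ell_b$ lists the truth values of $\psi_1,\ldots,\psi_b$. A formula that mentions an index beyond $\ell_b$ is given the value zero.

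We use standard facts of model theory. Every structure elementarily equivalent to $\mathcal R$ is o-minimal (Knight et al., 1986). It has an elementary extension $\mathbb U$ with the following two properties (Hodges, 1993, Chapter 10).

- *Saturation:* countably many definable sets with the finite intersection property have a common point.
- *Homogeneity:* if two countable tuples satisfy the same formulas, then an automorphism maps one to the other.

**Lemma 1.** *Let $\mathcal V$ be a finite family of non-empty subsets of $\mathbb U^k$, each a countable intersection of definable sets. Suppose finitely many automorphisms of $\mathbb U$ permute $\mathcal V$ and generate a group that is transitive on $\mathcal V$. Then the members of $\mathcal V$ have a common point.*

The proof is in Appendix A.

**Lemma 2.** *Fix $Z$, the sequence $(\ell_j)$, the abstract group $\mathcal F$ and $\alpha>0$. For all sufficiently large $b$, the following holds for every action of $\mathcal F$, every task $Q$ and every non-empty $G\subseteq\mathcal F$. If there are samples $S_g$, $g\in G$, with $S_g$ typical for $g[Q]$ and all tags $\tau_b(S_g)$ equal, then some $h_\theta$ is $\alpha$-good for every $g[Q]$ with $g\in G$.*

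*Proof.* Suppose there are counterexamples for infinitely many $b$. Replacing $Q$ by $g_0[Q]$ and $G$ by $Gg_0^{-1}$, for some $g_0\in G$, we may assume that $G$ contains the identity. Passing to a subsequence, we may assume that $G$ is fixed. Write $S$ for the sample indexed by the identity. For $j\le j'\le b$, $u\in\mathcal F$ and $g\in G$, each counterexample satisfies

$$\forall\theta\quad|e_j(S,u,\theta)-e_{j'}(S,u,\theta)|\le2/j, \tag{2}$$

$$\forall\theta\quad|e_j(S_g,u,\theta)-e_j(S,ug,\theta)|\le2/j, \tag{3}$$

$$\forall\theta\ \exists\theta'\ \bigvee_{g'\in G}\ e_j(S,g',\theta)\ge e_j(S,g',\theta')+\alpha-2/j. \tag{4}$$

Here (2) and (3) follow from typicality. Condition (4) also uses the absence of a common $\alpha$-good hypothesis. Since $e_j$ takes finitely many values, each condition is a first-order statement about the arrays. Moreover, each equivalence $\psi_i(S_g)\leftrightarrow\psi_i(S)$ holds once $b$ is large.

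By the compactness theorem, some $\mathbb U$ as above contains infinite arrays $S_g$ satisfying all these statements at once. By homogeneity there are automorphisms $\sigma_g$ with $\sigma_g(S_g)=S$.

By (2), the real number $e(u,\theta)=\lim_je_j(S,u,\theta)$ exists for each $\theta\in\mathbb U^k$, and is within $2/j$ of $e_j(S,u,\theta)$. Let $c_u=\inf_\theta e(u,\theta)$ and

$$V_u=\{\theta:e(u,\theta)\le c_u+\alpha/2\}=\bigcap_j\{\theta:e_j(S,u,\theta)\le c_u+\alpha/2+2/j\}.$$

Each $V_u$ is a non-empty countable intersection of definable sets.

As $\sigma_g$ is an automorphism, $e_j(S,u,\sigma_g\theta)=e_j(S_g,u,\theta)$. Taking limits in (3) gives $e(u,\sigma_g\theta)=e(ug,\theta)$. Hence $c_u=c_{ug}$ and $\sigma_g(V_{ug})=V_u$. Lemma 1 therefore applies to the sets $V_u$ with $u$ in the subgroup generated by $G$.

It yields a $\theta$ with $e(g,\theta)\le c_g+\alpha/2$ for all $g\in G$. But (4) gives $e(g',\theta)\ge c_{g'}+\alpha-6/j$ for some $g'\in G$. For $j>12/\alpha$ this is a contradiction. ∎

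*Proof of Theorem 2.* Take $b\ge2/\epsilon$ large enough for Lemma 2 with $\alpha=\epsilon/2$, and let $m=\ell_b$. There are finitely many groups of order $N$, so one $b$ serves them all. The encoder stores $\tau_b(S^{(s)})$.

The decoder forms the empirical distribution $\hat Q$ of the target sample. It lets $G$ be the set of those $g$ for which some sample with the stored tag is typical for $g[\hat Q]$. It outputs an $h_\theta$ that is $\epsilon/2$-good for all $g[\hat Q]$ with $g\in G$, which exists by Lemma 2. The rule is universally measurable, because $g\in G$ is an analytic condition and, given $G$, one can pick $\theta$ by definable choice.

With probability at least $1-\delta$, two things hold for every $u\in\mathcal F$:

- for each $j\le b$, the first $\ell_j$ source examples, transformed by $u$, estimate all errors under $u[P]$ to within $1/(2j)$;
- all errors under $(uf^{-1})[\hat Q]$ are within $1/(2b)$ of those under $u[P]$.

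Then $S^{(s)}$ is typical for $f^{-1}[\hat Q]$, so $f^{-1}\in G$. The output is therefore $(\epsilon/2+1/b)$-good for $P$.

This gives the scheme without a seed. To obtain the stated number of bits, run it with failure probability $\delta/3$ and apply Theorem 1 with $\eta=\delta/3$. ∎

For example, if $|\mathcal F|=2$, then ten bits allow a network of any size to be recovered to any fixed accuracy with probability $0.99$. The later task supplies the information about the weights, and the tag only indicates how to align it.

## 6 Limits of Backward Knowledge Transfer

Both impossibility results use the following lemma. It is a finite form of the stability of Hilbert space (Krivine and Maurey, 1981), in the spirit of Kalton (2007). Its proof is in Appendix B.

**Lemma 3.** *For all $m$, $r\ge2m$ and $\eta>0$ there is $L$ with the following property. Let $v_I$ be vectors in the unit ball of a real Hilbert space, indexed by the $m$-subsets of $\{1,\ldots,L\}$. Then there are a set $T$ of $r$ indices and $\gamma\in[-1,1]$ such that $|\langle v_I,v_{I'}\rangle-\gamma|\le\eta$ for all disjoint $m$-subsets $I,I'$ of $T$.*

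In particular, if $I$ and $I'$ are independent random $m$-subsets of $T$ that intersect with probability at most $\eta$, then

$$|\langle\mathbb Ev_I,\mathbb Ev_{I'}\rangle-\gamma|\le3\eta. \tag{5}$$

**Theorem 3.** *There are a countable domain, a group $\mathcal F$ of order two, and a class $\mathbb H$ of VC dimension at most two, closed under $\mathcal F$, with the following property. No backward scheme for realisable tasks exists for any finite $m,b$ and any $\epsilon,\delta<1/2$.*

*Proof.* **The class.** For $n\ge2$, take a finite $n^2$-regular graph $\Gamma_n$ of girth greater than $2n$ (Erdős and Sachs, 1963). Every graph of maximum degree $q$ has an edge signing whose signed adjacency matrix has norm $O(\sqrt{q\log^3q})$ (Bilu and Linial, 2006). Fix such a signing of $\Gamma_n$.

Let $\tilde\Gamma_n$ have vertices $(a,s)$, with $a$ a vertex of $\Gamma_n$ and $s=\pm1$. Join $(a,s)$ to $(a',s\cdot\mathrm{sign}(aa'))$ for each edge $aa'$. This graph also has girth greater than $2n$, and $f(a,s)=(a,-s)$ is an automorphism of it.

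Call a function $\phi$ on its vertices *odd* if $\phi\circ f=-\phi$. On odd functions, the random walk operator acts as the signed adjacency matrix divided by $n^2$. Its norm $\lambda_n$ on these functions therefore tends to zero.

Let $\mathcal X$ be the disjoint union of the vertex sets of the $\tilde\Gamma_n$, and let $\mathcal F=\{\mathrm{id},f\}$. Let $\mathbb H$ consist of the indicators of paths with at most $n$ vertices in $\tilde\Gamma_n$, for all $n$. This class is closed under $\mathcal F$. If three points lie on such a path, then by the girth condition every such path through the outer two contains the middle one. Hence no three points are shattered.

**The tasks.** Suppose a scheme exists. Fix $\eta>0$ and $r\ge\max(2m,m^2/\eta)$. Take $L$ from Lemma 3 and any $n\ge L$. Let $\omega=(x_1,\ldots,x_L)$ be a simple random walk on $\tilde\Gamma_n$ with a uniform starting point.

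For $T\subseteq\{1,\ldots,L\}$, the task $P_{\omega,T}$ draws $i\in T$ uniformly and returns $(x_i,1)$ or $(f(x_i),0)$ with equal probability.

With probability at least $1-L/n^2$ the walk does not backtrack. Its projection to $\Gamma_n$ then has distinct vertices, so the path $\omega$ realises $P_{\omega,T}$. The related task $P_{f\omega,T}=f[P_{\omega,T}]$ has the same input distribution and opposite labels. The errors of any function on the two tasks sum to one, so (1) applies to them.

**The tag cannot separate them.** For an $m$-set $I$, form a sample by listing $I$ in uniformly random order and replacing each $i$, independently, by $(x_i,1)$ or $(f(x_i),0)$ with equal probability. Let $\nu_I(\omega,R)\in\mathbb R^{2^b}$ be the law of its tag, and put

$$v_I(\omega,R)=\tfrac12\bigl(\nu_I(\omega,R)-\nu_I(f\omega,R)\bigr).$$

These vectors lie in the unit ball of the space of square-integrable $\mathbb R^{2^b}$-valued functions of $(\omega,R)$.

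Suppose that $i=\max I$ is smaller than $i'=\min I'$. By the Markov property,

$$\langle v_I,v_{I'}\rangle=\mathbb E\bigl[\,\mathbb E[v_I\mid x_i,R]\cdot\mathbb E[v_{I'}\mid x_{i'},R]\,\bigr].$$

Since $\omega$ and $f\omega$ have the same law, both conditional expectations are odd functions of the vertex. Hence $|\langle v_I,v_{I'}\rangle|\le\lambda_n^{i'-i}\le\lambda_n$.

Take $T$ and $\gamma$ from Lemma 3. Applying the last bound to one such pair inside $T$ gives $|\gamma|\le\lambda_n+\eta$. Let $\bar v$ be the mean of $v_I$ over the $m$-subsets of $T$. Two independent uniform $m$-subsets intersect with probability at most $m^2/r\le\eta$. So (5) gives $\|\bar v\|^2\le\lambda_n+4\eta$.

A sample from $P_{\omega,T}$ repeats an index with probability at most $\eta$. Otherwise its set of indices is a uniform $m$-subset of $T$. By (1) and the Cauchy–Schwarz inequality,

$$(1-L/n^2)(1-2\delta)\le\mathbb E_{\omega,R}\,\mathrm{TV}\bigl(\mu^R_{P_{\omega,T}},\mu^R_{P_{f\omega,T}}\bigr)\le\eta+\sqrt{2^b(\lambda_n+4\eta)}.$$

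The number $L$ does not depend on $n$. Letting $n\to\infty$ and then $\eta\to0$ gives a contradiction. ∎

By Proposition 1, the same class needs one bit in the forward direction. Thus the order in which two related tasks arrive can change the required memory from one bit to an unbounded amount.

The encoder of Theorem 2 uses the group to transform its own sample. We next ask what happens if it does not yet know how future tasks will be related to the present one.

**Definition 4.** A *blind scheme* for $\mathbb H$ and $N$ is a single encoder which, for every group $\mathcal F$ of at most $N$ bijections of $\mathcal X$, has a decoder that completes it to a backward scheme for realisable tasks. The parameters $(m,b,\epsilon,\delta)$ are the same for all these groups.

Here the source task is realisable by $\mathbb H$, and the target task is realisable by the closure of $\mathbb H$ under $\mathcal F$.

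**Theorem 4.** *Let $\mathcal X$ be countable. If $\mathbb H$ has finite Littlestone dimension, then for all $N,\epsilon,\delta$ it has a blind scheme with $b=\lceil\log_2(3N/\delta)\rceil$. Otherwise it has no blind scheme with $N=3$, $\epsilon<1/4$, $\delta<1/2$ and finite $m,b$.*

*Proof.* A Littlestone class on a countable domain has a replicable learner (Kalavasis et al., 2023). That is, there are a sample size and a seeded learner $A$ with two properties on every realisable task. The output has error at most $\epsilon$, except with probability $\delta/3$. For independent samples, $A(S,R)=A(S',R)$ except with probability $\delta/3$.

For each $R$ the learner has countably many possible outputs. Use further seed bits to give them independent uniform $b$-bit names. The encoder stores the name of $A(S^{(s)},R)$. The decoder applies each $g\in\mathcal F$ to the target sample, runs $A$, and returns any output with the stored name. Inaccuracy, disagreement at $g=f^{-1}$, and a collision of names each have probability at most $\delta/3$.

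Now let the Littlestone dimension be infinite. Then for every $L$ there are points $x_1,\ldots,x_L$ on which $\mathbb H$ realises every labelling $\mathbf 1[i\ge t]$. This is due to Shelah; see Alon et al. (2019). Suppose a blind scheme exists. Fix $\eta>0$ and $r\ge\max(2m,m^2/\eta)$, and take $L$ from Lemma 3 for sets of size $3r$.

For an $m$-set $I$ and $0\le j\le m$, label the points with the $j$ smallest indices in $I$ by $0$ and the rest by $1$. List them in random order, and let $\nu_I^j(R)$ be the law of the tag. Apply Lemma 3 to $v_I=(\nu_I^0,\ldots,\nu_I^m)/\sqrt{m+1}$, viewed as a function of $R$. Split $T$ into consecutive blocks $T_1<T_2<T_3$ of size $r$.

Let $P$ be uniform on the points indexed by $T_1\cup T_2$, with label $0$ on $T_1$ and $1$ on $T_2$. Let $P'$ be uniform on those indexed by $T_2\cup T_3$, with label $0$ on $T_2$ and $1$ on $T_3$. Both tasks are realisable. A bijection of order three that cycles the blocks maps $P$ to $P'$. Since the encoder is blind, we may take $\mathcal F$ to be the group it generates. The errors of any function on $P$ and $P'$ sum to at least $1/2$, so (1) applies.

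The number $j$ of zero labels, and whether a point is repeated, have the same joint law under both tasks. A repeat has probability at most $\eta$. Given $j$ and no repeat, let $\bar v$ and $\bar v'$ be the means of $v_I$ under the two tasks. Two independent sets drawn from either law intersect with probability at most $\eta$. Expanding the square and using (5) gives $\|\bar v-\bar v'\|^2\le12\eta$. Taking the $j$-th component and applying Cauchy–Schwarz, we obtain

$$1-2\delta\le\eta+\sqrt{3\cdot2^b(m+1)\eta}.$$

This is false for small $\eta$. ∎

Thresholds on the rationals satisfy Theorem 2 and have infinite Littlestone dimension. For them, knowing the group in advance makes the difference between a few bits and no finite number.

## 7 Continual Learning with Bounded Memory per Task

We now consider a stream whose tasks need not all be related to each other.

**Corollary 1.** *Let $\mathbb H$ and $\mathcal F$ be as in Theorem 2. For all $n,\epsilon,\delta$ there are a sample size and a learner that keeps only $\lceil\log_2(3Nn^2/\delta)\rceil$ bits from each finished task, with the following guarantee for any tasks $P_1,\ldots,P_n$. With probability at least $1-\delta$, for all $i<j$ such that $P_i$ and $P_j$ are $\mathcal F$-related, the hypothesis it produces for task $i$ at time $j$ is $\epsilon$-good for $P_i$.*

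*Proof.* Use Theorem 2 with failure probability $\delta/n^2$ and one seed. At time $j$, decode every earlier tag with the current sample, and then store the current tag. Take a union bound over the related pairs. ∎

This learner carries no examples and no weights between tasks. Each earlier task becomes available again whenever a related one is being observed. For the class of Theorem 3, no such learner exists with any finite memory, even for $n=2$.

## 8 Examples

**The term $\log_2N$ is necessary.** Let $\mathcal F$ permute the coordinates of $\{0,1\}^{\mathcal F}$ by its regular action. Let $P_g$ have uniform inputs, labelled by coordinate $g$. These $N$ tasks are related and are realised by halfspaces. No function has error below $1/4$ on two of them.

Fix the target task and choose the source uniformly. Given the seed and the target sample, the decoder has at most $2^b$ outputs. For $\epsilon<1/4$ this forces $2^b\ge(1-\delta)N$. For fixed $\delta$, Theorem 2 is therefore optimal up to an additive constant.

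**Short tags can require long tasks.** On $\mathbb F_2^D\times\mathbb F_2$, let $h_{s,c}(x,u)=s\cdot x+u+c$, and let $f$ flip $u$. Take uniform inputs. The tasks with $c=0$ and $c=1$ are related and have opposite labels.

Fix the seed and the bits $u_i$. The source sample then amounts to a uniform $m\times D$ matrix $M$ and the vector $z=Ms+c\mathbf 1$. Let $a_t(M,w)$ be the Fourier coefficients, in $z$, of the indicator that the tag is $t$. Half the difference between the probabilities of $t$ under $c=0$ and $c=1$ is

$$\sum_{w\cdot\mathbf 1=1}\mathbb E_M\bigl[a_t(M,w)(-1)^{(M^\top w)\cdot s}\bigr].$$

For $w\ne0$ the vector $M^\top w$ is uniform. By Parseval's identity and Cauchy–Schwarz, each term has mean square, over uniform $s$, at most $2^{-D}\,\mathbb E_Ma_t(M,w)^2$. Also $\sum_{t,w}\mathbb E_Ma_t(M,w)^2=1$.

Summing over the $2^{b+m-1}$ pairs $(t,w)$ bounds the average total variation distance by $2^{(b+m-1-D)/2}$. For $\epsilon<1/2$ and $\delta=1/4$, inequality (1) gives $m+b\ge D-1$. Thus a source task with few examples must be remembered with almost as many bits as one whole example.

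## 9 Discussion and Conclusion

Forward and backward transfer across related tasks have similar error bounds but different memory requirements. Finite VC dimension is enough for forward transfer with $\lceil\log_2|\mathcal F|\rceil$ bits. Backward transfer nearly matches this for o-minimal classes when the group is known, and for Littlestone classes even when it is not. It can fail entirely at VC dimension two.

These results are information-theoretic. The memory bound in Theorem 2 is explicit, but its sample size comes from compactness, and we give neither an explicit bound on it nor an efficient algorithm. The hard instances in Section 6 are of Ramsey size. We have also not characterised the pairs $(\mathbb H,\mathcal F)$ that admit finite memory when the group is known. Such a characterisation, and polynomial sample bounds for specific architectures, remain open.

## Appendix A

*Proof of Lemma 1.* We choose one coordinate at a time, as in the proof of definable choice (van den Dries, 1998). We use induction on $k$; the case $k=0$ is trivial.

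Let $A$ be a countable set that contains the parameters defining the members of $\mathcal V$, and is closed under the given automorphisms and their inverses. Call two elements of $\mathbb U$ *equivalent* if they lie in the same $A$-definable sets.

By o-minimality, an $A$-definable subset of $\mathbb U$ has finitely many maximal convex pieces, and each piece is $A$-definable. Hence if $a<a'$ are inequivalent, some $A$-definable initial segment contains $a$ but not $a'$. It follows that the equivalence classes are convex, and so they are linearly ordered. Each given automorphism $\sigma$ permutes the classes and preserves their order.

For $V\in\mathcal V$, let $\pi V$ be its projection to the first coordinate. We claim that there is a least class meeting $\pi V$. Consider the conditions $\theta\in V$ and $\theta_1\in B$, where $B$ ranges over the $A$-definable initial segments that meet $\pi V$. These segments are nested, so any finitely many of the conditions can be met. By saturation some $\theta$ meets them all. If $a\in\pi V$ belonged to a smaller class than $\theta_1$, one of the segments would contain $a$ but not $\theta_1$. This proves the claim. Denote the least class by $C_V$.

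We have $\sigma(C_V)=C_{\sigma V}$. An order-preserving permutation of a finite linear order is the identity, so each $\sigma$ fixes every $C_V$. By transitivity, all the $C_V$ are the same class $C$.

Fix $c\in C$. By homogeneity, any element of $C$ can be sent to $c$ by an automorphism fixing $A$ pointwise. Such an automorphism preserves every $V\in\mathcal V$. This has two consequences.

First, each fibre $V^c=\{\theta'\in\mathbb U^{k-1}:(c,\theta')\in V\}$ is non-empty. Second, since $\sigma(c)\in C$, each $\sigma$ can be replaced by an automorphism that fixes $c$ and permutes $\mathcal V$ in the same way.

The fibres $V^c$ therefore satisfy the hypotheses in dimension $k-1$. They have a common point $\theta'$, and $(c,\theta')$ lies in every member of $\mathcal V$. ∎

## Appendix B

*Proof of Lemma 3.* Put $\beta=\eta/(3m^2+1)$, and choose $s\ge3$ with $\pi/(\ln s-1)\le\beta$. The *pattern* of two disjoint $m$-sets $I,I'$ records which positions of their sorted union belong to $I$.

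Colour each $2m$-set by the list, over all patterns, of the corresponding inner products $\langle v_I,v_{I'}\rangle$. Round each entry to a grid of mesh $\beta$ in $[-1,1]$. The number of colours depends only on $m$ and $\eta$. By Ramsey's theorem, for large $L$ there is a monochromatic set $T'$ of size $\max(r,s+2m)$. Inside $T'$, all inner products with pattern $p$ are within $\beta$ of one number $\gamma_p\in[-1,1]$.

Suppose $p$ and $p'$ differ by exchanging two adjacent positions. Choose $t_1<\cdots<t_s$ in $T'$, leaving room for the other $2m-2$ elements below and above them as the patterns require. Fix those elements, which form sets $I_0$ and $I_0'$. Put $y_a=v_{I_0\cup\{t_a\}}$ and $z_c=v_{I_0'\cup\{t_c\}}$. After possibly exchanging $p$ and $p'$, the product $\langle y_a,z_c\rangle$ is within $\beta$ of $\gamma_p$ for $a<c$, and within $\beta$ of $\gamma_{p'}$ for $a>c$.

Hilbert's inequality states that the matrix with entries $1/(c-a)$ and zero diagonal has operator norm at most $\pi$. Applying it in each coordinate of an orthonormal basis gives

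$$\Bigl|\sum_{a\ne c}\frac{\langle y_a,z_c\rangle}{c-a}\Bigr|\le\pi s.$$

The left side is at least $(|\gamma_p-\gamma_{p'}|-2\beta)\sum_{a<c}1/(c-a)$, and the last sum is at least $s(\ln s-1)$. Hence $|\gamma_p-\gamma_{p'}|\le3\beta$.

Let $\gamma$ be the value for the pattern in which $I$ precedes $I'$. Every pattern is reached from this one by at most $m^2$ exchanges. So all inner products of disjoint $m$-subsets of $T'$ are within $(3m^2+1)\beta=\eta$ of $\gamma$. Any $r$ elements of $T'$ form the required set $T$. ∎
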